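# On pseudoposterior consistency beyond powers of the likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xing and Ranneby (2008) proved that Kullback-Leibler support alone makes the pseudoposterior with power $0<\alpha<1$ strongly Hellinger consistent, and proposed replacing the power by other increasing functions. We apply a nondecreasing function $g$, vanishing exactly at zero and of at most linear growth, to the density of the posterior with respect to the prior. We determine all sequences of such functions for which their theorem remains true. Powers tending to one never qualify. A fixed $g$ must be $o(t/\log^p t)$ for every $p$, and this growth bound is exact. One explicit $g$ gives consistency on the Kullback-Leibler support of every prior and also merges with the true posterior in total variation. It does so in regular parametric models and, at non-atomic points of that support, for Gaussian priors with concave log-likelihood. For fixed $g$ we prove matching bounds on the trade-off between closeness to the posterior in a normal location model and the convergence rate guaranteed by prior mass.

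**Keywords:** Hellinger consistency, pseudoposterior distribution, prior mass, lower bound.

**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

Much of Bayesian asymptotics concerns what follows from prior mass near the true density. Schwartz (1965) showed that Kullback-Leibler support gives weak consistency. An example of Barron (1988), published in Barron et al. (1999), shows that it does not give Hellinger consistency. Additional conditions were supplied by Barron et al. (1999), Ghosal et al. (1999) and Walker (2004), and recently by Bariletto and Walker (2026). Another approach is to change the updating rule. Walker and Hjort (2001) obtained Hellinger consistency from Kullback-Leibler support alone by taking the square root of the likelihood, and Xing and Ranneby (2008, Theorem 2) treated every power $0<\alpha<1$. Convergence rates depending only on prior mass are given by Zhang (2006) and Bhattacharya et al. (2019).

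A power has a cost even when the posterior needs no correction: in regular models it multiplies the limiting variance by $1/\alpha$, see Avella Medina et al. (2022). L'Huillier et al. (2023) repair credible sets for functionals by shifting and rescaling, and Ray et al. (2026) study data-driven powers. The $\rho$-posterior of Baraud and Birgé (2020) is close to the posterior in regular parametric models, but its guarantees involve the complexity of the model as well as prior mass. In their discussion, Xing and Ranneby suggested using general increasing functions of the likelihood ratio, and asked how closely their pseudoposteriors can approach the posterior. We determine how far their theorem extends in this direction.

Let $X_1,X_2,\ldots$ be independent with density $f_0$ with respect to a $\sigma$-finite measure $\mu$ on a Polish space $\mathbb X$. Let $\Pi$ be a prior on densities, with $f(x)$ jointly measurable in $(f,x)$. Write
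$$H(f_0,f)^2=\int(\sqrt{f_0}-\sqrt f)^2d\mu,\qquad K(f_0,f)=\int f_0\log\frac{f_0}{f}\,d\mu,$$
and put $A_\varepsilon=\{f:H(f_0,f)\ge\varepsilon\}$ and $N_\delta=\{f:K(f_0,f)<\delta\}$. We say that $f_0$ is in the Kullback-Leibler support of $\Pi$ if every $N_\delta$ has positive mass. Set
$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad Z_n=\int R_n\,d\Pi,\qquad \rho_n=\frac{R_n}{Z_n}.$$
Then $\rho_n$ is the density of the posterior $\Pi_n$ with respect to $\Pi$. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

A general function of $R_n$ depends on the unknown $f_0$. We therefore apply it to $\rho_n$, as Xing and Ranneby do in their measure $\widetilde Q_n^\alpha(df)=\rho_n(f)^\alpha\,\Pi(df)$. A *weight function* is a nondecreasing $g:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero and satisfies $g(t)=O(t)$ as $t\to\infty$. It defines the pseudoposterior
$$Q_n^g(df)=\frac{g(\rho_n(f))\,\Pi(df)}{\int g(\rho_n)\,d\Pi}.$$
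The choice $g(t)=t^\alpha$ gives the pseudoposterior of Walker and Hjort. A sequence $(g_n)$ of weight functions is *universal* if $Q_n^{g_n}(A_\varepsilon)\to0$ almost surely for every sample space, every prior, every $f_0$ in its Kullback-Leibler support and every $\varepsilon>0$. A single $g$ is universal if the constant sequence is.

Section 2 characterizes the universal sequences. The criterion couples the behaviour of $g$ at zero and at infinity: a function that vanishes slowly at zero may grow almost linearly. Section 3 gives convergence rates for such functions and proves lower bounds valid for every fixed weight function. Section 4 shows that these bounds are attained. It also shows that one universal function reproduces the posterior asymptotically, both in regular parametric families and for Gaussian priors with concave log-likelihood (at non-atomic points of the support).

## 2 Strong pseudoposterior consistency

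In this section we give a necessary and sufficient condition for universality. For a weight function $g$ and $u>0$, let
$$V_g(u)=\sup\Big\{\frac{g(t)}{1+t}:\ t>0,\ |\log t|\ge u\Big\}.$$

**Theorem 1.** *A sequence $(g_n)$ of weight functions is universal if and only if, for every $c>0$ and every infinite set $S$ of positive integers, there is $\delta>0$ such that*
$$\inf_{n\in S}\ \frac{V_{g_n}(cn)}{g_n(e^{-\delta n})}=0.\tag{1}$$
*If this condition fails, there are a prior, a density $f_0$ in its Kullback-Leibler support, an $\varepsilon>0$ and nonrandom $n_k\to\infty$ such that almost surely $Q_{n_k}^{g_{n_k}}(A_\varepsilon)>1/2$ for all large $k$.*

The criterion is therefore the same for consistency in probability. We need two lemmas. The first splits the numerator according to the size of the likelihood ratio, a device used by Walker et al. (2005) and Bariletto and Walker (2025). Recall that Fubini's theorem gives
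$$E\int_A R_n^{1/2}\,d\Pi\le\int_A e^{-nH(f_0,f)^2/2}\,\Pi(df).\tag{2}$$

**Lemma 1.** *Suppose that $\int_{A_\varepsilon}R_n^{1/2}d\Pi\le e^{-n\varepsilon^2/3}$ and $Z_n\ge e^{-n\varepsilon^2/6}$. Then, for every weight function $g$,*
$$\int_{A_\varepsilon}\rho_n^{1/2}d\Pi\le e^{-n\varepsilon^2/4},\qquad \int_{A_\varepsilon}g(\rho_n)\,d\Pi\le4V_g(n\varepsilon^2/6).$$
*The first assumption fails with probability at most $e^{-n\varepsilon^2/6}$.*

*Proof.* The first inequality is immediate, and the last assertion follows from (2) and Markov's inequality. Let $u=n\varepsilon^2/6$. Outside $\{e^{-u}<\rho_n<e^u\}$ we have $g(\rho_n)\le V_g(u)(1+\rho_n)$, which contributes at most $2V_g(u)$. Inside this set, $g(\rho_n)\le g(e^u)\le2e^uV_g(u)$. The part of $A_\varepsilon$ inside it has prior mass at most $e^{u/2}\int_{A_\varepsilon}\rho_n^{1/2}d\Pi\le e^{-u}$. □

The second lemma describes the priors used in our lower bounds. Their oscillating part is a variant of Barron's example. Let $\mathbb X=[0,2]$ with Lebesgue measure, and put
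$$f_s=e^{-s}1_{[0,1)}+(1-e^{-s})1_{[1,2]},\qquad s\ge0.$$
The true density is $f_0$. Thus $K(f_0,f_s)=s$ and $R_n(f_s)=e^{-ns}$ almost surely.

For $s>0$ and an integer $N$, divide $[0,1)$ into $N$ equal cells and regard each cell as a circle. Independently in each cell, choose a uniformly rotated arc of relative length $e^{-s}$. Let $B$ be the union of the arcs, and let $T(s,N)$ be the law of the density $e^s1_B$. These densities have infinite Kullback-Leibler divergence from $f_0$, and
$$H(f_0,e^s1_B)^2=H(f_0,f_s)^2=2(1-e^{-s/2}).\tag{3}$$
We consider priors of the form
$$\Pi=\Lambda+\sum_{k\ge1}v_kT_k,\qquad T_k=T(s_k,2^kn_k^2),\tag{4}$$
where $\Lambda$ is a measure on $\{f_s:s>0\}$ and $n_1<n_2<\cdots$.

Call $n_k$ *late* if, with probability at least $1-2^{-k}$, we have $R_{n_k}=0$ almost everywhere under each of $T_1,\ldots,T_{k-1}$. Given $T_1,\ldots,T_{k-1}$, every sufficiently large integer is late. Indeed, the observations in a fixed cell eventually lie in no arc of a given relative length less than one.

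**Lemma 2.** *Suppose that every $n_k$ is late. Almost surely, the following holds for all large $k$, with $n=n_k$. If $l<k$, then $R_n=0$ almost everywhere under $T_l$. If $l\ge k$, then $R_n$ equals $e^{ns_l}$ with $T_l$-probability $e^{-ns_l}$, and is zero otherwise. In particular,*
$$Z_n=\int R_n\,d\Lambda+\sum_{l\ge k}v_l\le1.$$

*Proof.* The probability that two of $X_1,\ldots,X_{n_l}$ share a cell of $T_l$ is at most $2^{-l}$. When they occupy different cells, the events $\{X_i\in B\}$ are independent under $T_l$, each with probability $e^{-s_l}$. Apply the Borel-Cantelli lemma to the collisions and to the exceptional events in the definition of lateness. □

*Proof of Theorem 1.* Assume the condition, and let $f_0$ be in the Kullback-Leibler support of $\Pi$. By the strong law, Fubini's theorem and dominated convergence, almost surely
$$\Pi\{f\in N_{\delta/2}:R_n(f)\ge e^{-n\delta/2}\}\longrightarrow\Pi(N_{\delta/2})$$
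for every rational $\delta>0$. In particular $Z_n\ge e^{-n\varepsilon^2/6}$ eventually. By the Borel-Cantelli lemma, the other assumption of Lemma 1 also holds eventually. So does $Z_n\le e^{n\delta/2}$, because $EZ_n\le1$. Hence, almost surely, for each rational $\delta>0$ and all large $n$,
$$Q_n^{g_n}(A_\varepsilon)\le\frac{8}{\Pi(N_{\delta/2})}\cdot\frac{V_{g_n}(n\varepsilon^2/6)}{g_n(e^{-\delta n})}.\tag{5}$$
Fix such a sample path and $\eta>0$. If $S=\{n:Q_n^{g_n}(A_\varepsilon)>\eta\}$ were infinite, (1) would hold with $c=\varepsilon^2/6$ for some $\delta$. It would then hold for every smaller rational $\delta$, contradicting (5). This proves universality.

Now suppose that the condition fails for $c$ and $S$. For $n\in S$ choose $t_n$ with $|\log t_n|\ge cn$ and
$$\sigma_n:=\frac{g_n(t_n)}{1+t_n}\ge\frac12V_{g_n}(cn).$$
Then
$$\sup_{n\in S}\frac{g_n(e^{-\delta n})}{\sigma_n}<\infty\qquad\text{for every }\delta>0.\tag{6}$$

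We construct a prior (4) with $v_k=2^{-k-2}$. Inductively choose a late $n_k\in S$ with $n_k\ge k^2$ and
$$e^{-cn_k/2}+\sum_{j\ge1}2^{-j}e^{-n_k/j}\le v_k.\tag{7}$$
If $t_{n_k}>1$, define $s_k$ by $e^{n_ks_k}=3v_kt_{n_k}$. Otherwise put $s_k=c$. In both cases $s_k\ge c/2$. Since $\log(1/v_k)=o(n_k)$, (6) shows that
$$C_j=\sup_k\frac{g_{n_k}(e^{-n_k/j}/v_k)}{\sigma_{n_k}}<\infty\qquad\text{for each }j\ge1.$$
Let $\Lambda$ put mass $w_j=2^{-j-2}/(1+C_j)$ on $f_{1/j}$. Put the remaining prior mass, which is at least $1/2$, on $f_c$. Then $f_0$ is in the Kullback-Leibler support.

Let $n=n_k$ with $k$ large. Lemma 2 and (7) give $v_k\le Z_n\le3v_k<1$. The masses $w_j$ therefore contribute at most $\sum_jw_jC_j\sigma_n\le\sigma_n/4$ to $\int g_n(\rho_n)d\Pi$. By (3), the rest of the prior lies in $A_\varepsilon$, where $\varepsilon^2=2(1-e^{-c/4})$.

If $t_n<1$, then $\rho_n(f_c)\ge e^{-cn}\ge t_n$, so $f_c$ contributes at least $\sigma_n/2$. If $t_n>1$, then $\rho_n\ge t_n$ on a set to which $v_kT_k$ gives mass $v_ke^{-ns_k}=1/(3t_n)$, and this set contributes at least $\sigma_n/3$. In both cases $Q_n^{g_n}(A_\varepsilon)\ge4/7$. □

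We first apply the theorem to powers.

**Corollary 1.** *Let $0<\alpha_n\le1$. The sequence $g_n(t)=t^{\alpha_n}$ is universal if and only if $n\alpha_n\to\infty$ and $\limsup\alpha_n<1$.*

*Proof.* Within a factor of two, the ratio in (1) equals
$$\exp\{n\delta\alpha_n-nc\min(\alpha_n,1-\alpha_n)\}.$$
If $n\alpha_n\to\infty$ and eventually $\alpha_n\le1-\eta$, this tends to zero for $\delta=c\eta/2$. Along a subsequence on which $n\alpha_n$ is bounded or $\alpha_n\to1$, it is bounded away from zero for every $\delta$. □

Other functions come much closer to the identity. Call $\omega:[0,\infty)\to[0,\infty)$ a *gauge* if it is concave, unbounded and satisfies $\omega(u)\le u/3$. Put
$$\psi(u)=\int_0^u\frac{\omega(s)}s\,ds,\qquad
g_\omega(t)=\begin{cases}t\,e^{-\psi(\log t)},&t\ge1,\\ e^{-\psi(2\log(1/t))},&0<t<1,\end{cases}$$
and $g_\omega(0)=0$. The function $\psi$ is increasing and concave, has slope at most $1/3$, and satisfies
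$$\psi(\lambda u)-\psi(u)\ge\omega(u)\log\lambda\qquad(\lambda\ge1).\tag{8}$$
Hence $g_\omega$ is a continuous weight function, and $V_{g_\omega}(u)\le e^{-\psi(u)}$.

Our main examples are $\omega_a(u)=\frac13\min(u,u^a)$ for $0<a\le1$. The case $a=1$ gives the power $t^{2/3}$. The case $a=1/3$ gives a function proportional to $t\exp\{-(\log t)^{1/3}\}$ for $t\ge e$.

Gauges can grow arbitrarily slowly. Given a function $L(u)\to\infty$, choose $x_1\ge3$ and $x_{k+1}\ge2x_k$ so that $L\ge k+1$ on $[x_k,\infty)$. The piecewise linear function through $(0,0)$ and the points $(x_k,k)$ is a gauge that eventually lies below $L$.

**Corollary 2.**

(i) *Every $g_\omega$ is universal.*

(ii) *If $g$ is universal, then $g(t)=o(t/\log^pt)$ as $t\to\infty$, for every $p>0$.*

(iii) *If a positive function $\phi$ satisfies $\phi(t)=o(t/\log^pt)$ for every $p>0$, then some $g_\omega$ satisfies $g_\omega(t)\ge\phi(t)$ for all large $t$.*

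(iv) *If $g$ is universal and $g(t)=O(t^\beta)$ as $t\to0$ for some $\beta>0$, then $g(t)=O(t^\alpha)$ as $t\to\infty$ for some $\alpha<1$.*

*Proof.* (i) With $\delta=c/4$, the ratio in (1) is at most $e^{\psi(cn/2)-\psi(cn)}$. By (8) this is at most $2^{-\omega(cn/2)}$, which tends to zero.

(ii) It suffices to show that $n^pV_g(n)$ is bounded for every $p$. Otherwise this sequence attains a new maximum at infinitely many $n$. Let $S$ be the set of these $n$. For $0<\delta\le1$, large $n\in S$ and $m=\lfloor\delta n\rfloor$,
$$g(e^{-\delta n})\le2V_g(m)\le2(n/m)^pV_g(n).$$
Thus (1) fails with $c=1$ for these $\delta$, and by monotonicity for all $\delta$.

(iii) The function $L(u)=\log(e^u/\phi(e^u))/(2\log u)$ tends to infinity. Choose a gauge eventually below it. For large $u$,
$$\psi(u)\le\tfrac13+\omega(u)\log u\le\log\big(e^u/\phi(e^u)\big).$$

(iv) Otherwise there are $t_k\to\infty$ with $g(t_k)\ge t_k^{1-1/k}$. For $n_k=\lfloor\log t_k\rfloor$ we get $V_g(n_k)\ge e^{-o(n_k)}$, whereas $g(e^{-\delta n_k})=O(e^{-\beta\delta n_k})$. So (1) fails for every $\delta$. □

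Part (iv) explains the form of $g_\omega$. To penalize large likelihood ratios by less than a power, one must also leave small likelihood ratios more weight than any power does.

## 3 Convergence rates and lower bounds

For a fixed power, the condition $\Pi(N_{\varepsilon_n^2})\ge e^{-Cn\varepsilon_n^2}$ gives the rate $\varepsilon_n$. For $g_\omega$, the gauge enters the exponent.

**Theorem 2.** *Suppose that $\varepsilon_n\to0$, $n\varepsilon_n^2\to\infty$ and $\Pi(N_{\varepsilon_n^2})\ge e^{-C\omega(n\varepsilon_n^2)}$ for some $C$ and all large $n$. Then $Q_n^{g_\omega}(A_{M_n\varepsilon_n})\to0$ in probability whenever $M_n\to\infty$.*

*Proof.* If $f\in N_\delta$ and $n\delta\ge1$, then $E(\log R_n(f))^-\le n\delta+ER_n(f)\le2n\delta$. Fubini's theorem and two applications of Markov's inequality show that, with probability at least $1-4/M$,
$$\Pi\{f\in N_\delta:R_n(f)\ge e^{-Mn\delta}\}\ge\tfrac12\Pi(N_\delta).\tag{9}$$
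Take $\delta=\varepsilon_n^2$ and $M=M_n$, and write $b=n\varepsilon_n^2$. With probability tending to one, (9) holds and $e^{-M^2b/6}\le Z_n\le e^{Mb}$. On this event
$$\int g_\omega(\rho_n)\,d\Pi\ge\tfrac12e^{-C\omega(b)-\psi(4Mb)}.$$
Lemma 1 with $\varepsilon=M\varepsilon_n$, followed by (8), gives with probability tending to one
$$Q_n^{g_\omega}(A_{M\varepsilon_n})\le8e^{C\omega(b)+\psi(4Mb)-\psi(M^2b/6)}\le8e^{\omega(b)\{C-\log(M/24)\}}.$$
The last expression tends to zero. □

For example, let $p>0$ and suppose that
$$\Pi(N_\delta)\ge\exp(-\delta^{-p})\qquad(0<\delta\le1).\tag{10}$$
Theorem 2 shows that the gauge $\omega_a$ gives the rate $\varepsilon_n$ defined by
$$\varepsilon_n^2=n^{-a/(a+p)}.\tag{11}$$
For $a=1$ this is the usual rate of a fractional posterior.

A smaller $a$ slows the guaranteed rate but brings the pseudoposterior closer to the posterior. The next theorem shows that no fixed weight function avoids this trade-off. We measure closeness in a single model. Let $\Delta_n(g)$ denote $\|Q_n^g-\Pi_n\|$ in the family $N(\theta,1)$, with the uniform prior on $[-1,1]$ and true value $\theta=0$.

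**Theorem 3.** *Let $g$ be any weight function.*

(i) *If $\Delta_n(g)=O_P(1/\log n)$, then $g$ is not universal.*

(ii) *Let $0<a\le1$ and $p>0$, and define $\varepsilon_n$ by (11). If $\Delta_n(g)=o_P((\log n)^{a-1})$, then there are a prior and a density $f_0$ satisfying (10), and a sequence $M_n\to\infty$, such that $Q_n^g(A_{M_n\varepsilon_n})\to1$ almost surely along a nonrandom subsequence.*

Both parts are sharp. Theorem 4 below gives $\Delta_n(g_\omega)=O_P(\omega(\log n)/\log n)$. So for every $L_n\to\infty$ some universal function has $\Delta_n=O_P(L_n/\log n)$. Also, the gauge $\omega_a$ gives $\Delta_n=O_P((\log n)^{a-1})$ together with the rate (11). The case $a=1$ of (ii) says that no fixed weight function with $\Delta_n(g)\to0$ in probability retains the prior mass rates of the powers.

*Proof.* We first turn closeness to the posterior into a lower bound on $U(s)=e^{-s}g(e^s)$. In the normal model,
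$$\log\rho_n(\theta)=J_n-Y,\qquad Y=n(\theta-\bar X_n)^2/2,$$
where $J_n=\frac12\log(2n/\pi)+o(1)$ uniformly on the event $|\bar X_n|\le1/2$. On this event, for $n\ge24$, the posterior density of $Y$ on $(0,3]$ is at least $e^{-y}/\sqrt{\pi y}\ge1/70$. With $D_n=\int g(\rho_n)d\Pi$, we obtain
$$2\Delta_n(g)=\int\Big|\frac{U(J_n-Y)}{D_n}-1\Big|\,d\Pi_n\ge\frac1{70}\int_{J_n-3}^{J_n}\Big|\frac{U(s)}{D_n}-1\Big|\,ds.$$

Put $U_j=\int_j^{j+1}U(s)\,ds$ and $n(j)=\lceil\frac\pi2e^{2j+5}\rceil$. For $n=n(j)$ we have $J_n=j+5/2+o(1)$. Hence, for large $j$,
$$|U_j/D_n-1|+|U_{j+1}/D_n-1|\le140\,\Delta_n(g).$$
Under either assumption $\Delta_n(g)\to0$ in probability. So, with probability tending to one,
$$|\log U_{j+1}-\log U_j|\le280\,\Delta_{n(j)}(g).$$
The left side is nonrandom. It is therefore $O(1/j)$ in case (i) and $o(j^{a-1})$ in case (ii). Since $g$ is nondecreasing, $U(s)\ge e^{-2}U_j$ for $j+1\le s\le j+2$.

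In case (i), summation over $j$ gives $U(s)\ge s^{-C}$ for some $C$ and all large $s$. By Corollary 2(ii), $g$ is not universal. In case (ii), summation gives
$$U(s)\ge e^{-o(s^a)}\qquad(s\to\infty).\tag{12}$$

To finish (ii), we construct a prior (4). Write $b_n=n\varepsilon_n^2$, so that $\varepsilon_n^{-2p}=b_n^a$. Fix $C_g$ with $g(t)\le C_g(1+t)$, and start with $v_1=1/4$. Given $v_k$, (12) allows us to choose a late $n_k$ so large that $s_k:=k\varepsilon_{n_k}^2\le1$ and
$$g(1/v_k)\exp(-k^{-p}b_{n_k}^a)\le\frac{\gamma_k}k,\qquad\text{where }\gamma_k=v_kU(kb_{n_k}).$$
Then choose $0<v_{k+1}\le v_k/2$ with
$$2v_{k+1}C_g(1+1/v_k)\le\gamma_k/k.$$
Let $\Lambda\{f_s:s<\delta\}=\exp(-\delta^{-p})$ for $0<\delta\le1$, and put the remaining prior mass on $f_1$. Then (10) holds.

Let $n=n_k$ with $k$ large. Lemma 2 gives $v_k\le Z_n\le1$. The parts of the prior contribute to $\int g(\rho_n)d\Pi$ as follows.

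- The component $v_kT_k$ contributes at least $v_ke^{-ns_k}g(e^{ns_k})=\gamma_k$.
- The earlier components $v_lT_l$ contribute nothing.
- The later components contribute at most $\sum_{l>k}v_lC_g(1+1/v_k)\le\gamma_k/k$.
- The densities $f_s$ with $s<s_k$ contribute at most $g(1/v_k)\exp(-s_k^{-p})\le\gamma_k/k$.

By (3), the densities in $T_k$ and the $f_s$ with $s\ge s_k$ are at squared distance at least $s_k/2$ from $f_0$. Thus
$$Q_{n_k}^g\big\{f:H(f_0,f)<\sqrt{k/2}\;\varepsilon_{n_k}\big\}\le2/k.$$
Take $M_n=\sqrt{k/2}$ for $n_k\le n<n_{k+1}$. □

## 4 Applications

We now compare $Q_n^{g_\omega}$ with the posterior in two classes of models. Both proofs start from the following inequality.

**Lemma 3.** *For all $I,u>0$,*
$$\|Q_n^{g_\omega}-\Pi_n\|\le\int_{\{\rho_n\ge1\}}\big|e^{\psi(I)-\psi(\log\rho_n)}-1\big|\,d\Pi_n+e^{\psi(I)}\Big(\Pi\{\rho_n>e^{-u}\}+e^{-\psi(2u)}\Big).\tag{13}$$

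*Proof.* Let $\tilde\rho=e^{\psi(I)}g_\omega(\rho_n)$. Normalizing $\tilde\rho$ changes it in $L^1(\Pi)$ by $|\int\tilde\rho\,d\Pi-1|\le\int|\tilde\rho-\rho_n|d\Pi$. Hence the left side of (13) is at most $\int|\tilde\rho-\rho_n|d\Pi$. The integral over $\{\rho_n\ge1\}$ is the first term of (13). For $t<1$ we have $t\le g_\omega(t)\le1$, so $|\tilde\rho-\rho_n|\le\tilde\rho$ on $\{\rho_n<1\}$. Splitting this set at $e^{-u}$ gives the second term. □

### 4.1 Parametric family

Let $\Pi$ be carried by a family $\{f_\theta\}$ that contains $f_0$ and has a maximum likelihood estimator $\hat\theta_n$.

**Theorem 4.** *Suppose that $R_n(f_{\hat\theta_n})=O_P(1)$ and that, for some $d,c_1,c_2>0$,*
$$\Pi(N_{\varepsilon^2})\ge c_1\varepsilon^d,\qquad\Pi\{f:H(f_0,f)<\varepsilon\}\le c_2\varepsilon^d\qquad(0<\varepsilon\le1).$$
*Then, for every gauge,*
$$\|Q_n^{g_\omega}-\Pi_n\|=O_P\Big(\frac{\omega(\log n)}{\log n}\Big).$$

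These assumptions are what we mean by a regular parametric model. They hold for $\theta\in\mathbb R^d$ if Wilks' theorem applies, $K$ and $H^2$ are both comparable to $|\theta-\theta_0|^2$, and the prior density is bounded above and is bounded away from zero near $\theta_0$. When $\omega(u)=o(u)$, any Bernstein-von Mises theorem for $\Pi_n$ then passes to $Q_n^{g_\omega}$ with the same variance.

*Proof.* Put $\hat R=R_n(f_{\hat\theta_n})$ and $Y_n=\int R_n^{1/2}d\Pi$. By (2) and the upper bound on prior mass, $Y_n=O_P(n^{-d/2})$. Also $Z_n\le\hat R^{1/2}Y_n$, and (9) with $\delta=1/n$ gives $1/Z_n=O_P(n^{d/2})$. Hence
$$I:=-\log Z_n=\tfrac d2\log n+O_P(1),$$
and $\ell=\log R_n$ satisfies
$$\int e^{|\ell|/2}\,d\Pi_n\le\hat R^{1/2}+Y_n/Z_n=O_P(1).\tag{14}$$

With probability tending to one, $I>0$ and $\omega(I)\ge1$, which we now assume. On $\{\rho_n\ge1\}$ put $\tau=|\psi(I+\ell)-\psi(I)|$, so that $\tau\le|\ell|/3$. If $\ell\ge-I/2$, concavity gives $\tau\le|\ell|\psi'(I/2)\le2|\ell|\omega(I)/I$. If $\ell<-I/2$, then $\tau\le|\ell|/3\le\ell^2\omega(I)/I$. The first integrand in (13) is therefore at most
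$$\tau e^\tau\le(2|\ell|+\ell^2)e^{|\ell|/3}\,\frac{\omega(I)}I\le C_0e^{|\ell|/2}\,\frac{\omega(I)}I,$$
where $C_0$ is an absolute constant. By (14) and concavity of $\omega$, the first term of (13) is $O_P(\omega(\log n)/\log n)$.

For the second term take $u=\sqrt n/2$ and $\varepsilon=n^{-1/4}$. By (2),
$$\Pi\{\rho_n>e^{-u}\}\le c_2n^{-d/4}+e^{\sqrt n/4}Z_n^{-1/2}\int_{A_\varepsilon}R_n^{1/2}d\Pi=O_P(n^{-d/4}).$$
By (8), $e^{-\psi(\sqrt n)}$ decreases faster than every power of $n$. Since $e^{\psi(I)}\le e^{I/3}=O_P(n^{d/6})$, the second term is $O_P(n^{-d/12})$. □

### 4.2 Gaussian priors

Let $W$ be a Gaussian random element of a separable Banach space. Let $f_w$ be densities such that $w\mapsto\log f_w(x)$ is finite, continuous and concave for each $x$, and let $\Pi$ be the law of $f_W$. The main example is the logistic Gaussian process prior, $f_w=e^w/\int e^w d\mu$, where $W$ has continuous paths on a compact space and $\mu$ is finite.

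**Theorem 5.** *Let $\Pi$ be such a prior, and suppose that $f_0$ is in its Kullback-Leibler support and $\Pi\{f_0\}=0$. If $\omega(u)=o(\sqrt u)$, then $\|Q_n^{g_\omega}-\Pi_n\|\to0$ almost surely.*

No smoothness of $f_0$, entropy bound or rate of prior mass is assumed. The single gauge $\omega_{1/3}$ is thus universal and gives merging in both Theorem 4 and Theorem 5.

We use the inequality of Ehrhard (1983), see also Bogachev (1998, Section 4.2). Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. If $\gamma$ is a Gaussian measure on a separable Banach space, $B_1,B_2$ are open convex sets of positive measure and $0<\lambda<1$, then
$$\Phi^{-1}\big(\gamma(\lambda B_1+(1-\lambda)B_2)\big)\ge\lambda\Phi^{-1}(\gamma(B_1))+(1-\lambda)\Phi^{-1}(\gamma(B_2)).$$
We apply it to the level sets of a concave function, following Paouris and Valettas (2018).

*Proof.* Fix the data. The function $L(w)=\log\rho_n(f_w)$ is continuous and concave. Let $\gamma$ be the law of $W$ and put
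$$h(x)=\sup\{s:\gamma(L>s)>\Phi(-x)\}.$$
This is the quantile of $L(W)$ at level $\Phi(x)$. So $h$ is finite and nondecreasing, and $L(W)$ has the law of $h(\xi)$ with $\xi$ standard normal. Ehrhard's inequality for the sets $\{L>s_i\}$, with $s_i<h(x_i)$, shows that $h$ is concave. Moreover $q=e^h\varphi$ is a probability density, and the posterior law of $\log\rho_n$ is the law of $h$ under $q$.

Let $m\ge0$ be the mode of $q$ and put $I=m^2/2$. For $0\le y\le1/(1+m)$, monotonicity of $h$ gives $q(m+y)\ge q(m)/e$. Hence $q(m)\le e(1+m)$, and so $h(m)\le I+\kappa$ with $\kappa=\log(7+7m)$. Since $m$ maximizes $h(x)-x^2/2$, it also maximizes the concave function $h(x)-mx$. Therefore
$$h(x)\le I+m(x-m)+\kappa.\tag{15}$$
For the same reason, $q(m+y)/\varphi(y)$ is nonincreasing in $|y|$ on each side of zero. Thus $|x-m|$ under $q$ is stochastically smaller than $|\xi|$, and
$$\int e^{3|x-m|}q(x)\,dx\le Ee^{3|\xi|}.\tag{16}$$

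We claim that, for $m\ge2$ and an absolute constant $C_1$,
$$\int e^{|h(x)-I|/m}q(x)\,dx\le C_1.\tag{17}$$
Where $h\ge I$, this follows from (15) and (16). For the other part, the definition of $q$ gives
$$I-h(x)\le\tfrac12(m^2-x^2)-\log q(x)\le m|x-m|-\log q(x).$$
Considering separately the cases $q(x)\ge e^{-4|x-m|}$ and $q(x)<e^{-4|x-m|}$, we get
$$e^{(I-h(x))/m}q(x)\le e^{|x-m|}q(x)^{1-1/m}\le e^{3|x-m|}q(x)+e^{-|x-m|}.$$
Together with (16), this proves (17).

We next show that the right side of (13) tends to zero as $m\to\infty$. Put $\eta=m\psi(I)/I$. The assumption on $\omega$ gives $\psi(u)=o(\sqrt u)$, so $\eta\to0$. By concavity,
$$|\psi(s)-\psi(I)|\le\eta|s-I|/m\qquad(s\ge0).$$
Since $e^{\eta y}-1\le\eta e^y$ for $y\ge0$ and $\eta\le1$, (17) bounds the first term of (13) by $C_1\eta$ for large $m$.

In the second term take $u=m^2/3$. By (15), for large $m$,
$$\Pi\{\rho_n>e^{-u}\}\le P(m\xi>m^2/6-\kappa)\le e^{-m^2/98}.$$
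By (8), the second term is at most
$$e^{\psi(I)-m^2/98}+(3/4)^{\omega(I)},$$
which also tends to zero. These bounds depend on the data only through $m$.

It remains to show that $m=m_n\to\infty$ almost surely. By (15), $\int\rho_n^2d\Pi\le e^{2\kappa+m^2}$. Hölder's inequality gives
$$\int\rho_n^{1/2}d\Pi\ge\Big(\int\rho_n^2\,d\Pi\Big)^{-1/2}\ge e^{-\kappa-m^2/2}.$$
On the other hand, the assumptions of Lemma 1 hold eventually, as in the proof of Theorem 1. That lemma and the Cauchy-Schwarz inequality give, almost surely for every rational $\varepsilon>0$,
$$\limsup_n\int\rho_n^{1/2}d\Pi\le\Pi\{f:H(f_0,f)<\varepsilon\}^{1/2}.$$
The right side tends to zero with $\varepsilon$, because $\Pi\{f_0\}=0$. Hence $m_n\to\infty$. □

## 5 Discussion

Among powers, consistency for every prior forces a correction that persists even in the normal location model. Among general weight functions the correction can vanish there. For a fixed function it can vanish at any rate $L_n/\log n$ with $L_n\to\infty$, but not at the rate $1/\log n$. Theorem 3(ii) gives the exact price in guaranteed convergence rates. This price is a worst case over priors: wherever merging holds, the pseudoposterior has the same convergence rates as the posterior.

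Theorem 3 concerns functions that do not depend on $n$, so that the pseudoposterior is determined by the prior and the posterior alone. This restriction is needed. By Theorem 1 the truncations $g_n(t)=\min(t,e^{\sqrt n})$ are universal, and they leave the posterior unchanged whenever $\rho_n\le e^{\sqrt n}$ everywhere. Theorem 5, in contrast, requires no advance bound on $\rho_n$. We do not know whether it extends to mixture priors, for which the log-likelihood is not concave in a Gaussian parameter.

## References

[1] Avella Medina, M., Montiel Olea, J.L., Rush, C. and Velez, A. (2022). On the robustness to misspecification of α-posteriors and their variational approximations. *J. Mach. Learn. Res.* **23**.

[2] Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. *Ann. Statist.* **48**, 3699-3720.

[3] Bariletto, N. and Walker, S.G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

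[4] Bariletto, N. and Walker, S.G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support. arXiv:2612.37389.

[5] Barron, A. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Dept. Statistics, Univ. Illinois.

[6] Barron, A., Schervish, M. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536-561.

[7] Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* **47**, 39-66.

[8] Bogachev, V.I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.

[9] Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281-301.

[10] Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27**, 143-158.

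[11] L'Huillier, A., Travis, L., Castillo, I. and Ray, K. (2023). Semiparametric inference using fractional posteriors. *J. Mach. Learn. Res.* **24**.

[12] Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* **46**, 1441-1454.

[13] Ray, R., Avella Medina, M. and Rush, C. (2026). Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.

[14] Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. verw. Geb.* **4**, 10-26.

[15] Walker, S.G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028-2043.

[16] Walker, S.G. and Hjort, N.L. (2001). On Bayesian consistency. *J. R. Statist. Soc. Ser. B* **63**, 811-821.

[17] Walker, S.G., Lijoi, A. and Prünster, I. (2005). Data tracking and the understanding of Bayesian consistency. *Biometrika* **92**, 765-778.

[18] Xing, Y. and Ranneby, B. (2008). On Bayesian consistency. Research Report 2008:9, Centre of Biostochastics, Swedish University of Agricultural Sciences.

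[19] Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180-2210.
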